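# A Short Proof of Neural Tangent Kernel Stability for Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks can be studied by kernel methods because their neural tangent kernel (NTK) hardly moves during training. Tirer, Bruna and Giryes stated a quantitative form of this property for a deep residual network (ResNet) of width $n$: gradient descent converges geometrically, its path has bounded length, and the NTK moves by $O(n^{-1/2})$. We give a short, self-contained proof, under the same assumptions and with no logarithmic loss. We write the kernel as a bilinear form in the output weights. A trace computation gives its limit at initialization, and one inequality for matrix products gives its stability. The proof needs no Lipschitz estimate for the Jacobian, no Hessian bound, and no tensor-program or gradient-independence theorem.

## 1. Introduction

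Skip connections (He et al., 2016) are a standard part of deep networks, and the NTK (Jacot et al., 2018) offers a tractable way to study their effect. For the limiting kernel to describe a trained network, two facts are needed. The empirical kernel must be near its limit at initialization, and it must remain there throughout training.

Tirer, Bruna and Giryes (2020), cited below as TBG, base their comparison of ResNets and multilayer perceptrons (MLPs) on a theorem of this kind (their Theorem 5). Their argument has three parts. Convergence at initialization comes from the general theory of Yang (2019). Local boundedness and Lipschitz continuity of the Jacobian come from a series of forward and backward inductions. The training dynamics are then treated by reference to Lee et al. (2019).

**Contribution.** We prove the whole theorem, including convergence at initialization, from one matrix recursion and elementary Gaussian estimates.

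Apart from an inner product of activations, an entry of the kernel is a linear combination of terms $n^{-1}w^\top P_1\cdots P_r w$, where $w$ is the output weight vector. Near initialization, each factor changes either by a matrix of norm $O(n^{-1/2})$ or by a diagonal matrix of bounded Frobenius norm. Expand the perturbed product, and cut each term at its first and last perturbation. The two outer pieces are then evaluated at initialization, where they are conditionally Gaussian vectors. Their fourth moments give the rate $n^{-1/2}$.

This estimate allows the two gradients in the kernel to be taken at different parameters, so it also controls a discrete gradient step. The Lipschitz estimate for the Jacobian can therefore be dropped. Section 4 shows that such an estimate would in any case lose a factor $\sqrt{\log n}$.

## 2. Background and Related Work

Let $f(x;\theta)$ be a scalar model and let $(x_i,y_i)_{i=1}^m$ be a fixed training set. Denote the residual vector, its Jacobian, and the empirical NTK at step $t$ by

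$$
e(\theta)=\big(f(x_i;\theta)-y_i\big)_{i=1}^m,\qquad J(\theta)=\frac{\partial e(\theta)}{\partial\theta},\qquad \hat\Theta_t=J(\theta_t)J(\theta_t)^\top .
$$

Gradient descent on $\frac12\|e(\theta)\|^2$ is the iteration $\theta_{t+1}=\theta_t-\eta J(\theta_t)^\top e(\theta_t)$. If $f$ is continuously differentiable in $\theta$, integration along a step gives

$$
e(\theta_{t+1})=(I-\eta G_t)\,e(\theta_t),\qquad
G_t=\int_0^1 J\big(\theta_t+s(\theta_{t+1}-\theta_t)\big)J(\theta_t)^\top\,ds. \tag{1}
$$

Averaged Jacobians are used in this way by Oymak and Soltanolkotabi (2019). The induction that turns closeness of $G_t$ to a positive definite matrix into convergence is standard, and we follow the version of Lee et al. (2019).

The main task is to establish that closeness. Liu, Zhu and Belkin (2020) do so for a broad class of networks, including residual ones, by bounding the Hessian by $n^{-1/2}$ times logarithmic factors. Calvo-Ordoñez et al. (2025) note that these factors are sometimes omitted in the literature. Huang and Yau (2020), and Li, Luo and Yip (2020) for a different ResNet, obtain finer estimates on the motion of the kernel. They use a hierarchy of equations for gradient flow and assume bounded higher derivatives of the activation. Zhu (2026) gives a machine-checked argument for two-layer gradient flow with output weights initialized at $\pm1$.

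Several of our ingredients have precedents:

- Du et al. (2019) use the $\ell_4$ norm of the output weights to control the Gram matrix of the last hidden layer.
- Allen-Zhu, Li and Song (2019) expand products perturbed by sparse diagonal matrices and by matrices of small norm. They also exploit the independence of the output layer.
- A forward recursion for the matrix-valued kernel appears in Jacot et al. (2018), where the widths grow one after another.
- Nguyen, Mondelli and Montúfar (2021), among others, replace a quadratic form in the output weights by a trace.

What we add is the cut at the first and last perturbation, which gives a fourth-moment bound for the full kernel at two parameter values. We also show that the same matrix recursion identifies the limit when all widths grow together.

## 3. NTK Stability for ResNet

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle u,v\rangle_n=u^\top v/n$. The depth, data and hyperparameters are fixed as $n\to\infty$. The notation $Y_n=O_P(a_n)$ means that for every $\delta>0$ there is a $C$ with $\mathbb P(|Y_n|>Ca_n)\le\delta$ for all large $n$.

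The model of TBG maps $x\in\mathbb R^d$ to $f(x;\theta)=\frac{\sigma_w}{\sqrt n}w^\top x^{(L)}$, where, for $\ell=1,\dots,L$,

$$
\begin{gathered}
x^{(0)}=\tfrac1{\sqrt d}Ux,\qquad g^{(\ell)}=A_\ell x^{(\ell-1)},\qquad x^{(\ell)}=x^{(\ell-1)}+B_\ell\,\phi(g^{(\ell)}),\\
A_\ell=\tfrac{\sigma_w}{\sqrt n}W^{(\ell)},\qquad B_\ell=\tfrac{\beta}{\sqrt n}V^{(\ell)},\qquad \beta=\alpha\sigma_v .
\end{gathered}\tag{2}
$$

Here $\alpha,\sigma_v,\sigma_w>0$. The vector $\theta$ collects $U\in\mathbb R^{n\times d}$, all $W^{(\ell)},V^{(\ell)}\in\mathbb R^{n\times n}$, and $w\in\mathbb R^n$. All of these are trained, and the entries of $\theta_0$ are independent standard Gaussians. As in TBG, the activation acts coordinatewise and satisfies

$$
|\phi(z)|\le C_\phi|z|,\qquad |\phi'(z)|\le C_\phi,\qquad |\phi'(z)-\phi'(\tilde z)|\le C_\phi|z-\tilde z|. \tag{3}
$$

We first derive the recursion on which both parts of the proof rest. Plain symbols are evaluated at $(x,\theta)$ and symbols with a tilde at $(\tilde x,\tilde\theta)$. Put $D_\ell=\operatorname{diag}\phi'(g^{(\ell)})$ and

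$$
k_\ell=\sigma_w^2\langle x^{(\ell-1)},\tilde x^{(\ell-1)}\rangle_n,\qquad
s_\ell=\langle\phi(g^{(\ell)}),\phi(\tilde g^{(\ell)})\rangle_n,\qquad
M^{(\ell)}=\frac{\partial x^{(\ell)}}{\partial\theta}\Big(\frac{\partial\tilde x^{(\ell)}}{\partial\tilde\theta}\Big)^{\!\top}.
$$

Differentiating (2) gives

$$
\mathrm dx^{(\ell)}=(I+B_\ell D_\ell A_\ell)\,\mathrm dx^{(\ell-1)}+B_\ell D_\ell(\mathrm dA_\ell)x^{(\ell-1)}+(\mathrm dB_\ell)\phi(g^{(\ell)}).
$$

The three terms involve disjoint sets of parameters. Also, the Jacobian of $Z\mapsto Zu$ times the transposed Jacobian of $Z\mapsto Z\tilde u$ equals $(u^\top\tilde u)I$. Hence $M^{(0)}=(x^\top\tilde x/d)I$ and

$$
M^{(\ell)}=(I+B_\ell D_\ell A_\ell)M^{(\ell-1)}(I+\tilde B_\ell\tilde D_\ell\tilde A_\ell)^\top+k_\ell B_\ell D_\ell\tilde D_\ell\tilde B_\ell^\top+\beta^2s_\ell I. \tag{4}
$$

Including the output layer, we obtain

$$
\nabla_\theta f(x;\theta)^\top\nabla_\theta f(\tilde x;\tilde\theta)=k_{L+1}+\sigma_w^2\langle w,M^{(L)}\tilde w\rangle_n. \tag{5}
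$$

The matrix $M^{(L)}$ does not involve the output weights.

To describe the limit, let $T(\Sigma)=\mathbb E[\phi(u)\phi(v)]$ and $\dot T(\Sigma)=\mathbb E[\phi'(u)\phi'(v)]$ for $(u,v)\sim\mathcal N(0,\Sigma)$. Set $\gamma=\beta^2\sigma_w^2$. Define kernels in $(x,\tilde x)$ by $K^{(1)}=H^{(1)}=\sigma_w^2x^\top\tilde x/d$ and

$$
K^{(\ell+1)}=K^{(\ell)}+\gamma T_\ell,\qquad
H^{(\ell+1)}=(1+\gamma\dot T_\ell)H^{(\ell)}+\gamma\big(T_\ell+K^{(\ell)}\dot T_\ell\big). \tag{6}
$$

Here $T_\ell=T(\Sigma_\ell)$ and $\dot T_\ell=\dot T(\Sigma_\ell)$, where $\Sigma_\ell$ is the $2\times2$ Gram matrix of $K^{(\ell)}$ at $x,\tilde x$.

**Theorem 1 (Limit at initialization).** *Assume (3), fix $x,\tilde x$, and take $\theta=\tilde\theta=\theta_0$. Then, in probability, $k_{L+1}\to K^{(L+1)}$ and the kernel (5) converges to $\Theta(x,\tilde x):=K^{(L+1)}+H^{(L+1)}$.*

The proof is in Appendix A. With $\Pi^{(\ell)}=\prod_{j=\ell+1}^L(1+\gamma\dot T_j)$, unrolling (6) gives

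$$
\Theta(x,\tilde x)=K^{(L+1)}+\Pi^{(0)}K^{(1)}+\gamma\sum_{\ell=1}^L\Pi^{(\ell)}\big(T_\ell+K^{(\ell)}\dot T_\ell\big),
$$

which is the kernel in Theorem 2 of TBG. From now on, $\Theta$ denotes its Gram matrix on the training inputs.

Stability follows from two lemmas. The first is deterministic and contains the main idea.

**Lemma 2.** *Let $c\ge1$, $w\in\mathbb R^n$, and $P_j,E_j\in\mathbb R^{n\times n}$ for $1\le j\le r$. Put $p_j=(P_1\cdots P_{j-1})^\top w$ and $q_j=P_{j+1}\cdots P_rw$. Suppose that, for every $j$:*

1. *$\|P_j\|\le c$ and $\|p_j\|_4,\|q_j\|_4\le cn^{1/4}$;*
2. *either $\|E_j\|\le cn^{-1/2}$, or $E_j$ is diagonal with $\|E_j\|_F\le c$.*

*Then*

$$
\big|w^\top\big[(P_1+E_1)\cdots(P_r+E_r)-P_1\cdots P_r\big]w\big|\le2^rc^{r+2}\sqrt n .
$$

*Proof.* A matrix $E$ of either type, and likewise its transpose, satisfies

$$
\|E\|\le c,\qquad \|Eq\|\le c\|q\|_4,\qquad |p^\top Eq|\le c\|p\|_4\|q\|_4 .
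$$

For the first type, use $\|q\|\le n^{1/4}\|q\|_4$. For the second, use $\|q\|_\infty\le\|q\|_4$ and Hölder's inequality with exponents $2,4,4$.

Expand the difference into $2^r-1$ terms. A term with one perturbation is $p_j^\top E_jq_j$, of absolute value at most $c^3\sqrt n$. In any other term, let $E_i$ be the first perturbation and $E_j$ the last. The term equals $(E_i^\top p_i)^\top Y(E_jq_j)$ with $\|Y\|\le c^{r-2}$, so its absolute value is at most $c^{r+2}\sqrt n$. ∎

**Lemma 3.** *Assume (3), fix $\rho>0$, and let $\mathcal B_\rho=\{\theta:\|\theta-\theta_0\|\le\rho\}$. Then*

$$
\sup_{\theta,\tilde\theta\in\mathcal B_\rho}\big\|J(\theta)J(\tilde\theta)^\top-\hat\Theta_0\big\|_F=O_P(n^{-1/2}).
$$

Appendix B proves this by applying Lemma 2 to each product in (4). We can now prove the main theorem.

**Theorem 4 (Stability under gradient descent; Theorem 5 of TBG).** *Assume (3), and let $\lambda=\lambda_{\min}(\Theta)>0$ and $\Lambda=\lambda_{\max}(\Theta)$. For every $\delta_0>0$ there are $R_0>0$, $K>1$ and $N$ with the following property. For each $n>N$, on an event of probability at least $1-\delta_0$, gradient descent for the model (2) with any step size $0<\eta\le2/(\lambda+\Lambda)$ satisfies, for all $t\ge0$,*

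$$
\begin{aligned}
\|e(\theta_t)\|&\le\Big(1-\frac{\eta\lambda}3\Big)^tR_0,\\
\sum_{j=1}^t\|\theta_j-\theta_{j-1}\|&\le\frac{3KR_0}{\lambda},\\
\|\hat\Theta_t-\hat\Theta_0\|_F&\le\frac{6K^3R_0}{\lambda}\,n^{-1/2}.
\end{aligned}\tag{7}
$$

*Proof.* Given the hidden weights, $f(x_i;\theta_0)$ is a centered Gaussian whose variance is $k_{L+1}$ at $x=\tilde x=x_i$. By Theorem 1, $\|e(\theta_0)\|=O_P(1)$. Choose $R_0$ so that $\|e(\theta_0)\|\le R_0$ with probability at least $1-\delta_0/3$ for large $n$. Put

$$
\kappa=\sqrt{2\Lambda},\qquad \rho=3\kappa R_0/\lambda .
$$

Choose $C$ so that, for large $n$, the supremum in Lemma 3 is at most $Cn^{-1/2}$ with probability at least $1-\delta_0/3$. By Theorem 1, the inequality $\|\hat\Theta_0-\Theta\|+Cn^{-1/2}\le2\lambda/3$ also has probability at least $1-\delta_0/3$ for large $n$. Fix $N$ beyond these three thresholds. On the intersection of the three events,

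$$
\|J(\theta)J(\tilde\theta)^\top-\Theta\|\le2\lambda/3\qquad\text{for all }\theta,\tilde\theta\in\mathcal B_\rho . \tag{8}
$$

Taking $\tilde\theta=\theta$ shows that $\|J(\theta)\|\le\kappa$ on $\mathcal B_\rho$.

Let $\mu=1-\eta\lambda/3\in(0,1)$. Suppose that $\theta_j\in\mathcal B_\rho$ and $\|e(\theta_j)\|\le\mu^jR_0$ for all $j\le t$, as is true for $t=0$. Then

$$
\sum_{j=0}^{t}\|\theta_{j+1}-\theta_j\|\le\eta\kappa R_0\sum_{j\ge0}\mu^j=\rho .
$$

Thus $\theta_{t+1}\in\mathcal B_\rho$, and the segment from $\theta_t$ to $\theta_{t+1}$ lies in the ball. The bound on $\eta$ gives $\|I-\eta\Theta\|=1-\eta\lambda$. By (1) and (8),

$$
\|e(\theta_{t+1})\|\le\big(1-\eta\lambda+\tfrac23\eta\lambda\big)\|e(\theta_t)\|\le\mu^{t+1}R_0 ,
$$

which closes the induction. All iterates lie in $\mathcal B_\rho$, so $\|\hat\Theta_t-\hat\Theta_0\|_F\le Cn^{-1/2}$ for every $t$. Now (7) holds with $K=\max\{2,\kappa,(C\lambda/(6R_0))^{1/3}\}$. ∎

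TBG also assume that the training set lies in a compact set and has distinct inputs. The first condition is automatic for a finite set, and the second follows from $\lambda>0$. They print the bound on $\sup_t\|\hat\Theta_t-\hat\Theta_0\|_F$ with an equality sign, but their surrounding text makes clear that an upper bound is meant.

## 4. Comparing the Kernel and Jacobian Approaches

The usual approach bounds the motion of the kernel by

$$
\|\hat\Theta_t-\hat\Theta_0\|_F\le\big(\|J(\theta_t)\|+\|J(\theta_0)\|\big)\,\|J(\theta_t)-J(\theta_0)\|_F. \tag{9}
$$

To estimate the last factor, both TBG and Liu, Zhu and Belkin (2020) control the backpropagated vectors throughout a ball. Lemma 2 needs fourth moments only at the center of the ball, and it treats all layers and weight types together. At initialization, Appendix A exposes each weight matrix once, in forward order. This avoids having to justify an independent copy of the weights in the backward pass, as is done by Arora et al. (2019) and Yang (2019).

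The approaches also differ in what they yield. Lemma 4 of TBG gives a Lipschitz constant of order one for $J$. On a ball of fixed radius, (9) then gives only $O(1)$, so that lemma as stated does not supply the factor $n^{-1/2}$ in (7). A Hessian bound supplies it up to logarithms. The next example, which is not used in our proof, shows that some logarithmic loss is unavoidable when the Jacobian is controlled on a ball.

**Proposition 5.** *Take $L=d=\alpha=\sigma_v=\sigma_w=1$, $\phi=\sin$, and the single input $x=1$. With probability tending to one,*

$$
\sup_{\theta\in\mathcal B_4}\|J(\theta)-J(\theta_0)\|_F\ge\tfrac12\sqrt{(\log n)/n}.
$$

*Proof.* At initialization, write $u=x^{(0)}$, $g=g^{(1)}$ and $b=B_1^\top w$. With probability tending to one, $\|u\|^2/n$ and $\|w\|^2/n$ lie in $[0.9,1.1]$. Condition on such $u,w$. All the $g_i$ and $b_i$ are then independent centered Gaussians with these respective variances. For large $n$, each index satisfies $|b_i|\ge\sqrt{\log n}$ and $|\cos g_i|\ge\frac12$ with probability at least $n^{-2/3}$. So, with probability tending to one, some index $i$ does.

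The gradient of $f$ with respect to row $i$ of $W^{(1)}$ is $b_i\cos(g_i)\,u/n$. Add $\pi\sqrt n\,u/\|u\|^2$ to that row. This step has length less than $4$ and increases $g_i$ by $\pi$. It reverses the sign of that gradient block, a change of norm $2|b_i\cos g_i|\,\|u\|/n\ge\frac12\sqrt{(\log n)/n}$. ∎

## 5. Conclusion

We proved the ResNet stability theorem of TBG from the recursion (4). Its trace identifies the limiting kernel, and its expansion into products gives stability at the rate $n^{-1/2}$, uniformly over training time and over the full range of step sizes. As in the original statement, the constants depend on the depth, the data and the failure probability, and the smoothness assumption (3) excludes ReLU.

## Appendix A. Proof for Theorem 1

### A.1 Elementary Gaussian bounds

We use Markov's inequality conditionally: if $Y_n\ge0$ has a conditional expectation that is $O_P(a_n)$, then $Y_n=O_P(a_n)$.

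For $z\sim\mathcal N(0,I_n)$ and a fixed $n\times n$ matrix $Q$,

$$
\mathbb E\,z^\top Qz=\operatorname{tr}Q,\qquad
\operatorname{Var}(z^\top Qz)\le2\|Q\|_F^2\le2n\|Q\|^2,\qquad
\mathbb E\|Qz\|_4^4\le3n\|Q\|^4. \tag{A.1}
$$

The first two statements follow by diagonalizing the symmetric part of $Q$. The last holds because each coordinate of $Qz$ is a centered Gaussian of variance at most $\|Q\|^2$.

An $n\times n$ standard Gaussian matrix $W$ satisfies $\mathbb P(\|W\|>8\sqrt n)\le81^ne^{-8n}$. Indeed, $\|W\|\le2\max u^\top Wv$, where $u,v$ range over a $\frac14$-net of the unit sphere with at most $9^n$ points, and a union bound applies. Second moments give $\|w\|,\|x^{(0)}\|=O_P(\sqrt n)$. By (2)–(4), at initialization we therefore have

$$
\|A_\ell\|,\|B_\ell\|,\|D_\ell\|,\|M^{(\ell)}\|=O_P(1),\qquad
\|w\|,\|x^{(\ell)}\|,\|\phi(g^{(\ell)})\|=O_P(\sqrt n). \tag{A.2}
$$

### A.2 Computing the trace

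Here $\theta=\tilde\theta=\theta_0$. Write $\tau(Q)=\operatorname{tr}(Q)/n$, and write $a\simeq b$ when $a-b\to0$ in probability. We prove by induction that, for every pair of inputs,

$$
k_\ell\simeq K^{(\ell)},\qquad \sigma_w^2\tau(M^{(\ell-1)})\simeq H^{(\ell)}. \tag{A.3}
$$

For $\ell=1$, the first claim is the law of large numbers over the rows of $U$, and the second is exact. Assume (A.3) for $\ell$. Drop the index from $A_\ell,B_\ell,D_\ell$, and put $M=M^{(\ell-1)}$.

*The matrix $W^{(\ell)}$.* Condition on the earlier layers. The pairs $(g_i^{(\ell)},\tilde g_i^{(\ell)})$ are independent centered Gaussians with a common covariance. This covariance tends to $\Sigma_\ell$ in probability, by (A.3) for the pairs $(x,x)$, $(x,\tilde x)$ and $(\tilde x,\tilde x)$.

The maps $T,\dot T$ are continuous on positive semidefinite matrices: write $(u,v)^\top=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian and use dominated convergence. By (3), the averages $s_\ell$ and $\tau(D\tilde D)$ have conditional variance $O_P(1/n)$. Hence

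$$
s_\ell\simeq T_\ell,\qquad \tau(D\tilde D)\simeq\dot T_\ell .
$$

Let $z_i^\top$ be the rows of $W^{(\ell)}$. Since $D$ and $\tilde D$ are diagonal with entries bounded by $C_\phi$,

$$
\big|\tau(DAMA^\top\tilde D)-\sigma_w^2\tau(M)\tau(D\tilde D)\big|
\le\frac{\sigma_w^2C_\phi^2}{n}\sum_{i=1}^n\Big|\frac{z_i^\top Mz_i}{n}-\tau(M)\Big| .
$$

This inequality is pointwise, so the dependence of $D,\tilde D$ on $A$ is harmless. By (A.1), the right side has conditional mean at most $\sigma_w^2C_\phi^2\sqrt{2/n}\,\|M\|$. Thus $\tau(DAMA^\top\tilde D)\simeq H^{(\ell)}\dot T_\ell$.

*The matrix $V^{(\ell)}$.* Let $Q$ be independent of $V^{(\ell)}$, with $\|Q\|_F=O_P(n)$. Given $Q$, both $\tau(BQ)$ and $\tau(QB^\top)$ are centered with variance $\beta^2\|Q\|_F^2/n^3$. Applying (A.1) to the independent rows of $V^{(\ell)}$ shows that $\tau(BQB^\top)$ has mean $\beta^2\tau(Q)$ and variance at most $2\beta^4\|Q\|_F^2/n^3$. Therefore

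$$
\tau(BQ)\simeq0,\qquad \tau(QB^\top)\simeq0,\qquad \tau(BQB^\top)\simeq\beta^2\tau(Q).
$$

Expand $k_{\ell+1}=\sigma_w^2\tau(x^{(\ell)}\tilde x^{(\ell)\top})$ by (2), and expand $\tau(M^{(\ell)})$ by (4). Each term containing $B$ has one of these three forms, with $\|Q\|_F=O_P(n)$ by (A.2). We get

$$
\begin{aligned}
k_{\ell+1}&\simeq k_\ell+\gamma s_\ell\simeq K^{(\ell+1)},\\
\sigma_w^2\tau(M^{(\ell)})&\simeq\sigma_w^2\tau(M)+\gamma\big[\tau(DAMA^\top\tilde D)+k_\ell\,\tau(D\tilde D)+s_\ell\big]\simeq H^{(\ell+1)} .
\end{aligned}
$$

This completes the induction.

Finally, $w$ is independent of $M^{(L)}$, so (A.1) and (A.2) give $\langle w,M^{(L)}w\rangle_n\simeq\tau(M^{(L)})$. Substitution in (5) proves the theorem. ∎

## Appendix B. Proof for Lemma 3

Since $m$ is fixed, it suffices to treat one pair of training inputs. Let $\Delta$ denote the change in a quantity from its value at $\theta=\tilde\theta=\theta_0$. Every $O_P$ bound below is a bound on the supremum over $\theta,\tilde\theta\in\mathcal B_\rho$, and applies equally to the quantities with a tilde.

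*The factors.* By the scaling in (2), $\|\Delta A_\ell\|,\|\Delta B_\ell\|=O(n^{-1/2})$. With (A.2), this gives $\|A_\ell\|,\|B_\ell\|=O_P(1)$ throughout the ball. The vectors $v=w$ and $v=x^{(0)}$ satisfy

$$
\|v\|=O_P(\sqrt n),\qquad \|\Delta v\|=O_P(1). \tag{B.1}
$$

Property (B.1) is preserved by addition and, by (3), by applying $\phi$. It is also preserved by multiplication by $A_\ell$ or $B_\ell$, because $\Delta(Av)=A\,\Delta v+(\Delta A)\,v(\theta_0)$. So it holds for every vector in (2). In particular,

$$
\|\Delta D_\ell\|_F\le C_\phi\|\Delta g^{(\ell)}\|=O_P(1).
$$

By Cauchy–Schwarz, the scalars $k_\ell,s_\ell$ are $O_P(1)$ and change by $O_P(n^{-1/2})$. This settles the first term of (5).

*The products.* By (4), the second term of (5) is a sum of a fixed number of expressions

$$
a\,\langle w,F_1\cdots F_r\tilde w\rangle_n,\qquad 0\le r\le6L .
$$

Here $a$ is a constant multiple of $1$, of some $k_\ell$, or of some $s_\ell$. Each $F_j$ is some $A_\ell$, $B_\ell$ or $D_\ell$, possibly transposed or with a tilde. The product has norm $O_P(1)$. By (B.1) and the bounds on the scalars, replacing $a,w,\tilde w$ by their initial values $a_0,w_0,w_0$ changes the expression by $O_P(n^{-1/2})$.

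If $r=0$, nothing remains to be shown. Otherwise, let $P_j$ be the initial value of $F_j$, and put $E_j=\Delta F_j$. Any partial product $Q$ of the $P_j$, or its transpose, has norm $O_P(1)$ and is independent of $w_0$. The last bound in (A.1), applied conditionally on $Q$, gives

$$
\|Qw_0\|_4=O_P(n^{1/4}).
$$

Together with the bounds on $\Delta A_\ell$, $\Delta B_\ell$ and $\Delta D_\ell$, this verifies the hypotheses of Lemma 2 with a single $c=O_P(1)$ for all $\theta,\tilde\theta\in\mathcal B_\rho$. Consequently,

$$
a_0\,\langle w_0,(F_1\cdots F_r-P_1\cdots P_r)w_0\rangle_n=O_P(n^{-1/2}).
$$

Summing over the finitely many products proves the lemma. ∎
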